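\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{\textbf{A Short Proof of Asymptotic Normality for the Local Conditional Tail Average Treatment Effect Estimator}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local conditional tail average treatment effect (LCTATE) measures how a treatment shifts the mean of the lower tail of the compliers' outcome distribution. Chen and Yen (2021) estimate it by minimizing a Fissler--Ziegel loss with estimated weights, and their main theorem gives the normal limit of the estimator. In this paper, we derive that limit by a short, self-contained argument. One elementary inequality yields the rate of convergence, the linearization and the effect of the nonparametric first step, with no entropy bounds, chaining or peeling. It covers the same losses and nonlinear models and gives the same covariance matrix. The printed theorem omits two conditions on the first step. We state them and show by counterexamples that the theorem is false if either is dropped.
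\end{abstract}

\section{Introduction}

A program can matter greatly to people with poor outcomes while having little effect on average. A natural measure of its effect on them is the change in the mean outcome below a given quantile. \citet{CY}, henceforth CY, study this quantity for the compliers with a binary instrument. Their estimator combines the loss of \citet{FZ} (the FZ loss) with the projected weights of \citet{AAI}. Their main result, Theorem 2, says that the estimator is asymptotically normal. The result is difficult because the loss is neither smooth nor convex and the weights converge more slowly than $n^{-1/2}$.

The proof in CY establishes Lipschitz continuity case by case and then invokes Theorem 5.23 of \citet{vdV}. That theorem rests on a chaining inequality, a peeling argument for the rate and an equicontinuity lemma. It also concerns a fixed criterion function, so estimated weights need further work. For the first step, CY refer to the proof of Lemma A.1 of \citet{AAI}.

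In this paper, we replace all of these ingredients by one inequality, which we prove in full. It bounds a random function on the whole local parameter space by a weighted integral of its gradient. Uniformity then comes from dominated convergence, and no preliminary rate is needed. The same inequality applies to least squares residuals, so it handles the first step without inverting a design matrix. From probability theory we use only laws of large numbers, the central limit theorem and Hoeffding's inequality.

The statement itself needs a correction. As printed, it allows any first step with uniform error $o_p(n^{-1/4})$, and in that generality it is false. It can fail even for the power series estimator under the rate conditions given by CY. We therefore add two conditions: the series is undersmoothed, and the true weight is not too often close to the points at which its estimate is truncated. Neither can be deleted. For an arbitrary first step and a slightly smoother model, we also give a necessary and sufficient condition for CY's expansion.

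The closest other work is the following. \citet{DB} and \citet{PZC} prove asymptotic normality of unweighted FZ estimators, for linear and dynamic models respectively, under more smoothness than we use. \citet{AAI} and \citet{WTH} allow estimated complier weights, but their objectives are convex. Several of our devices are known. Sobolev embedding is a standard way to bound suprema in quasi-likelihood analysis \citep[see][Remark 2.2]{Yoshida}. Our lemma is a weighted form of the type 2 inequality for Lipschitz functions that underlies \citet{Zinn}. The use of the normal equations of a series regression follows \citet{Newey94}, and the final completion of the square follows \citet{Pollard} and \citet{vdV}. What we add is the choice of norm and the inclusion of the residual projection, which let a single bound do all the work, and the counterexamples.

Section 2 describes the estimator and Section 3 states the results. Section 4 gives the counterexamples and Section 5 concludes. All proofs are in the appendix.

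\section{Methodology}

\subsection{Conditional tail average treatment effect for compliers}

Let $Z$ be a binary instrument, $D_0,D_1$ the binary potential treatments and $Y_0,Y_1$ the potential outcomes. We observe $Z$, $D=D_Z$, $Y=Y_D$ and covariates $X$. Put $W=(D,X)$ and $V=(Y,W)$, and write $T=c$ for the event $D_1>D_0$ that the individual is a complier.

\begin{assumption}[\citealp{AAI}]
Almost surely:
\begin{enumerate}
\item $(Y_1,Y_0,D_1,D_0)$ is independent of $Z$ given $X$.
\item $0<P(Z=1|X)<1$.
\item $P(D_1=1|X)\neq P(D_0=1|X)$.
\item $P(D_1\geq D_0|X)=1$.
\end{enumerate}
\end{assumption}

Fix $\tau\in(0,1)$. The model says that, given $W$ and $T=c$, the outcome has the unique $\tau$-quantile $q(W,\theta_{1,\tau})$, and that its mean below this quantile is $e(W,\theta_{2,\tau})$. The functions $q$ and $e$ are known and may be nonlinear, and $\theta_\tau=(\theta_{1,\tau},\theta_{2,\tau})$ lies in $\Theta\subset\mathbb{R}^d$. When $e$ is linear, its coefficient on $D$ is the LCTATE.

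\subsection{Weights under two-sided noncompliance}

Let $P(Z=1|X)=\pi(X,\gamma_0)$ and $v_0(V)=E[Z|V]$. With $\lambda_\gamma=1/\{D-\pi(X,\gamma)\}$, the weight of \citet{AAI} is
\[
K_\gamma=1-\frac{D(1-Z)}{1-\pi(X,\gamma)}-\frac{(1-D)Z}{\pi(X,\gamma)}=1+\lambda_\gamma(Z-D).
\]
We drop the subscript when $\gamma=\gamma_0$. Under Assumption 1, their Lemma 3.2 states that
\begin{equation}\label{Kbar}
\bar K:=E[K|V]=1+\lambda(v_0-D)=P(T=c|V).
\end{equation}
Given estimators $\hat\gamma$ and $\hat v$, define
\[
\hat K=1+\lambda_{\hat\gamma}(\hat v-D),\qquad
\tilde K=\min\{\max\{\hat K,0\},1\},\qquad
\Delta_n=\sup|\hat K-\bar K|,
\]
where the supremum is over the support of $V$. Since $\bar K\in[0,1]$, both $|\tilde K-\bar K|$ and $|\tilde K-\hat K|$ are at most $\Delta_n$.

\subsection{FZ loss and the estimator}

For given functions $G_1$, $G_2$ and $\eta$, the FZ loss can be written as
\begin{equation}\label{loss}
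\begin{split}
FZ_\tau(q,e,y)={}&1\{y\leq q\}\bigl[G_1(q)-G_1(y)+G_2'(e)(q-y)/\tau\bigr]\\
&-\tau G_1(q)+G_2'(e)(e-q)-G_2(e)+\eta(y).
\end{split}
\end{equation}
Put $m_\theta=FZ_\tau(q(W,\theta_1),e(W,\theta_2),Y)$. We write $\Pn$ for the sample mean and $|\cdot|$ for the Euclidean norm. The estimator and the population criterion are
\[
\hat\theta_\tau\in\arg\min_{\theta\in\Theta}\Pn[\tilde K m_\theta],\qquad
Q_\tau(\theta)=E[\bar K m_\theta]=P(T=c)\,E[m_\theta|T=c].
\]
With $I=1\{Y\leq q\}$, the gradient of $m_\theta$ away from $Y=q$ is
\begin{equation}\label{score}
\begin{pmatrix}
(I-\tau)\{G_1'(q)+G_2'(e)/\tau\}\nabla_{\theta_1}q\\[2pt]
G_2''(e)\{e-q+I(q-Y)/\tau\}\nabla_{\theta_2}e
\end{pmatrix}.
\end{equation}
We denote the value of \eqref{score} at $\theta_\tau$ by $s$.

\section{Asymptotic Results}

We begin with the conditions that CY use for consistency.

\begin{assumption}\leavevmode
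\begin{enumerate}
\item The observations $(Y_i,D_i,X_i,Z_i)$ are i.i.d.
\item Given $W$ and $T=c$, the outcome $Y$ has a Lebesgue density.
\item $\Theta$ is compact.
\item $q$ and $e$ are continuous in $\theta$.
\item $G_1$, $G_2$ and $G_2'$ are continuously differentiable, with $G_1'\geq0$, $G_2'>0$ and $G_2''>0$.
\item If $q(W,\theta_1)=q(W,\theta_{1,\tau})$ and $e(W,\theta_2)=e(W,\theta_{2,\tau})$ almost surely given $T=c$, then $\theta=\theta_\tau$.
\item $E\sup_{\theta\in\Theta}|m_\theta|<\infty$.
\item $\Delta_n=o_p(1)$.
\end{enumerate}
\end{assumption}

\begin{theorem}
If Assumptions 1 and 2 hold for every $\tau$ in a compact interval $\mathcal T\subset(0,1)$, which may be a single point, then $\sup_{\tau\in\mathcal T}|\hat\theta_\tau-\theta_\tau|\stackrel{p}{\to}0$.
\end{theorem}

This contains Theorems 1 and 3 of CY. The latter was stated for one particular loss and under further derivative and moment conditions.

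We next list the conditions for the limit distribution.

\begin{assumption}\leavevmode
\begin{enumerate}
\item $\Theta$ contains a closed ball $B$ with center $\theta_\tau$ and radius $\delta>0$, on which $q$ and $e$ are continuously differentiable in $\theta$.
\item For $\gamma$ near $\gamma_0$, $\pi(x,\gamma)$ is differentiable in $\gamma$. Uniformly in $x$ and such $\gamma$, it is bounded away from $0$ and $1$ and its gradient is bounded.
\end{enumerate}
\end{assumption}

CY use interiority and differentiability without listing them in their theorem. Item 2 is their Assumption 3.3. Define the envelope
\[
A=1+\tau^{-1}\sup_{\theta\in B}\Bigl\{\bigl(G_1'(q)+G_2'(e)\bigr)|\nabla_{\theta_1} q|+G_2''(e)\bigl(|q|+|Y|+|e-q|\bigr)|\nabla_{\theta_2} e|\Bigr\}.
\]

\begin{assumption}\leavevmode
\begin{enumerate}
\item $\sqrt n(\hat\gamma-\gamma_0)=\sqrt n\,\Pn\psi+o_p(1)$ for a function $\psi$ of the observation with $E\psi=0$ and $E|\psi|^2<\infty$.
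\item $E[A^2]<\infty$.
\item $Q_\tau$ is twice differentiable at $\theta_\tau$, with nonsingular Hessian $H$.
\item $\Delta_n=o_p(n^{-1/4})$.
\end{enumerate}
\end{assumption}

This is Assumption 4 of CY, with their five envelopes merged into $A$ and three changes. We omit their lower bound on the conditional density at the quantile. We let $\psi$ depend on $Z$, as a probit score does. We also take the moment in item 2 over the whole population rather than over compliers, since the matrix $\Omega$ below could otherwise be infinite. The two moment conditions are equivalent when $\bar K$ is bounded away from zero.

The proof in CY treats $\hat v$ as a series estimator with negligible bias, and it replaces $\tilde K$ by $\hat K$. The next assumption, which is absent from their statement, justifies these two steps.

\begin{assumption}\leavevmode
\begin{enumerate}
\item $\hat v$ is a least squares fit of $Z$ on a nonrandom finite-dimensional linear space $\mathcal F_n\subset L^2(V)$. In $L^2(V)$, $\operatorname{dist}(a,\mathcal F_n)\to0$ for every $a$, and $\operatorname{dist}(v_0,\mathcal F_n)=O(n^{-1/2})$.
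\item There is a fixed set $\mathcal V_1$, possibly empty, such that $\hat K(V_i)=\bar K(V_i)=1$ whenever $V_i\in\mathcal V_1$, and
\[
E\bigl[A\,1\{V\notin\mathcal V_1,\ \min(\bar K,1-\bar K)\leq u\}\bigr]=O(u)\quad\text{as }u\downarrow0.
\]
\end{enumerate}
\end{assumption}

CY fit a power series with $\kappa\to\infty$ terms in each cell of the discrete components of $W$, and they take the other components of $V$ to range over a compact box. Let $\nu$ be the number of continuous derivatives of $v_0$ divided by the dimension of the box. To obtain Assumption 4.4 they require
\begin{equation}\label{rates}
\kappa^6/n\to0,\qquad n^{1/4}\kappa^{1-\nu}\to0.
\end{equation}
The approximation error is $O(\kappa^{-\nu})$ \citep{Newey97}, so Assumption 5.1 holds if $n\kappa^{-2\nu}$ is bounded. This is the usual undersmoothing condition, and it is compatible with \eqref{rates} when $\nu>3$. Assumption 5.2 holds whenever $\bar K$ is bounded away from $0$ and $1$ outside $\mathcal V_1$. The set $\mathcal V_1$ allows for cells in which $Z=D$, as under one-sided noncompliance.

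We can now state the main result. Its conclusion is that of Theorem 2 of CY.

\begin{theorem}
Let $M=E[s\,(\nabla_\gamma K_{\gamma_0})^\top]$, $J=Ks+M\psi$ and $\Omega=E[JJ^\top]$. If Assumptions 1 to 5 hold, then
\begin{equation}\label{main}
\sqrt n(\hat\theta_\tau-\theta_\tau)=-H^{-1}\sqrt n\,\Pn J+o_p(1),
\end{equation}
and hence $\sqrt n(\hat\theta_\tau-\theta_\tau)\stackrel{d}{\to}\mathcal N(0,H^{-1}\Omega H^{-1})$.
\end{theorem}

The last theorem describes what happens without Assumption 5. It is not used in the proof of Theorem 2.

\begin{theorem}
Suppose that Assumptions 1 to 4 hold and that
\begin{equation}\label{smooth}
E|m_{\theta_\tau+h}-m_{\theta_\tau}-h^\top s|=O(|h|^{3/2})\quad\text{for }|h|\leq\delta.
\end{equation}
Then, with $\tilde S_n=\sqrt n\,\Pn[\tilde Ks]$,
\[
\sqrt n(\hat\theta_\tau-\theta_\tau)=-H^{-1}\tilde S_n+o_p(1+|\tilde S_n|).
\]
In particular, \eqref{main} holds if and only if $\tilde S_n=\sqrt n\,\Pn J+o_p(1)$.
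\end{theorem}

The leading specification in CY has linear $q$ and $e$, $G_1=0$ and $G_2(x)=\eta(x)=\ln(1+\exp x)$. It satisfies \eqref{smooth} when $V$ and the density of $Y$ given $W$ are bounded. Indeed, the remainder is then $O(|h|^2)$ unless $|Y-q(W,\theta_{1,\tau})|\leq|W||h|$. This event has probability $O(|h|)$, and on it the remainder is $O(|h|)$.

\section{Counterexamples}

In this section we show that neither part of Assumption 5 can be deleted. We use the leading specification with $X\equiv1$, $\tau=1/2$ and $\Theta$ a small closed ball around $\theta_\tau$. The instrument is an independent fair coin and $\pi=1/2$ is known, so $\psi=0$. Everyone is a complier or an always-taker ($T=a$, meaning $D_0=D_1=1$), and $Y_0$ is independently uniform on $[-1,1]$.

Write $\langle f,g\rangle=\frac12\int_{-1}^1fg$. Take a continuous $k:[-1,1]\to[0,3/4]$ with $k(0)>0$ and $\langle\sgn,k\rangle=0$. For a normalizing constant $\beta$, let
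\[
P(Y_1\in dy,\,T=c)=2\beta k(y)\,dy,\qquad P(Y_1\in dy,\,T=a)=\beta\{1-k(y)\}\,dy.
\]
Given $D=1$, the outcome is uniform on $[-1,1]$, $K=2Z-1$ and $\bar K=k(Y)$. Given $D=0$, we have $Z=0$ and $\bar K=1$. Both complier medians are zero. We consider three cases.
\begin{enumerate}
\item[(a)] \emph{Arbitrary first step.} $k=1/2$ and $\hat v=v_0+n^{-1/3}DY$.
\item[(b)] \emph{Series bias.} $k(y)=\frac12+\frac14\{y^8\sgn y-2y/9\}$.
\item[(c)] \emph{Truncation bias.} $k$ is infinitely differentiable, positive on $[-1,1/2)$ and zero on $[1/2,1]$.
\end{enumerate}
In (b) and (c), $\hat v$ is the power series estimator with $\kappa=\lceil n^{1/20}\rceil$ terms in each treatment group. The rate conditions \eqref{rates} then hold with $\nu=7$.

\begin{proposition}
In each case Assumptions 1 to 4 hold and the complier densities at the median are positive, but $\sqrt n|\hat\theta_\tau-\theta_\tau|\stackrel{p}{\to}\infty$. Cases (a) and (b) satisfy Assumption 5.2, and case (c) satisfies Assumption 5.1.
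\end{proposition}

\section{Conclusion}

We have derived the limit distribution of the LCTATE estimator from a single weighted gradient inequality. The proof uses little about the loss beyond its being the maximum of two smooth functions, and it exploits the orthogonality of least squares residuals to their regressors. The covariance formula of CY is valid when the series is undersmoothed and the true weights are seldom close to the truncation points. If either condition fails, the estimator need not be $\sqrt n$-consistent.

\appendix
\numberwithin{equation}{section}
\section{Appendix}

Throughout, $C$ is a constant that does not depend on $n$. Let $p=2d$ and let $\mu(dt)=(1+|t|)^{-p}dt$, a finite measure on $\mathbb R^d$. A Lipschitz function $f:\mathbb R^d\to\mathbb R$ is differentiable almost everywhere, and we put
\[
\|f\|_*=\sup_{t}\frac{|f(t)|}{(1+|t|)^2},\qquad
\|\nabla f\|_\mu=\Bigl(\int|\nabla f|^p\,d\mu\Bigr)^{1/p}.
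\]
The only auxiliary result is Lemma A.1 in Appendix A.2, which relates these two norms.

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem 1]
Condition on $W$ and $T=c$. Let $F$ be the distribution function of $Y$, $q_0$ its $\tau$-quantile and $e_0=q_0-E[(q_0-Y)^+]/\tau$ its tail mean. Integrating the partial derivatives of \eqref{loss} from $(q_0,e_0)$ to $(q_0,e)$ and then to $(q,e)$ shows that the expected loss increases by
\begin{equation}\label{excess}
\int_{e_0}^{e}(u-e_0)G_2''(u)\,du+\int_{q_0}^{q}\{F(u)-\tau\}\{G_1'(u)+G_2'(e)/\tau\}\,du .
\end{equation}
This is positive unless $(q,e)=(q_0,e_0)$. By Assumption 2.6, $\theta_\tau$ is the only minimizer of $Q_\tau$.

The product $\tau m_\theta$ is a polynomial of degree at most two in $\tau$. If $\mathcal T$ is not a point, interpolate it at three values of $\tau$. In either case, Assumption 2.7 gives an integrable $b(V)$ that dominates $|m_\theta|$ on $\mathcal T\times\Theta$. A dominated function that is continuous in a compact parameter has a continuous mean and obeys the uniform law of large numbers \citep[Lemma 2.4]{NM}. Hence $Q_\tau(\theta)$ is jointly continuous, and
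\[
\sup_{\tau,\theta}|\Pn[\tilde Km_\theta]-Q_\tau(\theta)|\leq\Delta_n\Pn b+o_p(1)=o_p(1).
\]
It follows that $\sup_\tau\{Q_\tau(\hat\theta_\tau)-Q_\tau(\theta_\tau)\}=o_p(1)$. By compactness, the unique minimizer $\theta_\tau$ is continuous in $\tau$. So for each $\varepsilon>0$ the set $\{(\tau,\theta):|\theta-\theta_\tau|\geq\varepsilon\}$ is compact, and $Q_\tau(\theta)-Q_\tau(\theta_\tau)$ is bounded away from zero on it. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem 2]
\emph{Step 1: the loss.} The bracket in \eqref{loss} has the sign of $q-y$. Thus $m_\theta$ is the larger of the two continuously differentiable functions obtained by setting the indicator to $0$ and to $1$. By \eqref{score}, both have gradients bounded by $A$ on $B$, so $m_\theta$ is $A$-Lipschitz there. For $t\in\mathbb R^d$, let $\theta_n(t)$ be the point of $B$ nearest to $\theta_\tau+t/\sqrt n$, and put
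\[
g_n(t)=\sqrt n\,(m_{\theta_n(t)}-m_{\theta_\tau}),\qquad r_n(t)=g_n(t)-t^\top s .
\]
These functions vanish at $0$ and have Lipschitz constants $A$ and $2A$.

By \eqref{Kbar} and Assumption 2.2, $Y\neq q(W,\theta_{1,\tau})$ almost surely on $\{\bar K>0\}$. For such an observation $m_\theta$ is continuously differentiable near $\theta_\tau$, so $\nabla r_n(t)\to0$ for every $t$. Dominated convergence gives
\begin{equation}\label{dct}
E\bigl[1\{\bar K>0\}\|\nabla r_n\|_\mu^2\bigr]\to0,\qquad E[Ks]=E[\bar Ks]=\nabla Q_\tau(\theta_\tau)=0 .
\end{equation}
Assumption 5.2 implies $P(\bar K=0)=0$, so the indicator can be removed.

\emph{Step 2: the weights.} By Assumption 3.2, $K$, $\lambda$ and $\dot\lambda=\nabla_\gamma\lambda_{\gamma_0}$ are bounded. By algebra,
\begin{align}
\tilde K&=K-\lambda(Z-\hat v)+(v_0-D)\dot\lambda^\top(\hat\gamma-\gamma_0)+\rho,\label{split}\\
\rho&=(\tilde K-\hat K)+(\lambda_{\hat\gamma}-\lambda)(\hat v-v_0)+(v_0-D)\{\lambda_{\hat\gamma}-\lambda-\dot\lambda^\top(\hat\gamma-\gamma_0)\}.\notag
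\end{align}
We claim that $\Pn[A|\rho|]=o_p(n^{-1/2})$. We may work on the event that $\Delta_n$ and $|\hat\gamma-\gamma_0|$ are at most $n^{-1/4}$, whose probability tends to one.

The first term of $\rho$ is bounded by $\Delta_n$, and it vanishes unless $V\notin\mathcal V_1$ and $\min(\bar K,1-\bar K)\leq n^{-1/4}$. By Assumption 5.2 and Markov's inequality it contributes $\Delta_nO_p(n^{-1/4})$. In the second term, $\sup|\lambda_{\hat\gamma}-\lambda|=O_p(n^{-1/2})$, and
\[
|\hat v-v_0|\leq|\lambda_{\hat\gamma}(\hat v-v_0)|\leq\Delta_n+\sup|\lambda_{\hat\gamma}-\lambda|=o_p(1).
\]
By differentiability, the third term is bounded by $|\hat\gamma-\gamma_0|\,\omega_n(W)$, where the nonrandom functions $\omega_n$ are uniformly bounded and tend to zero pointwise. Since $E[A\omega_n]\to0$, the claim follows.

\emph{Step 3: the criterion.} Write $\approx$ between two random functions of $t$ whose difference is $o_p(1)$ in $\|\cdot\|_*$. We insert the four terms of \eqref{split} into
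\[
L_n(t):=\sqrt n\,\Pn[\tilde Kg_n(t)]=n\,\Pn[\tilde K(m_{\theta_n(t)}-m_{\theta_\tau})].
\]

(i) Lemma A.1(c) and \eqref{dct} give $\sqrt n(\Pn-E)[Kr_n]\approx0$. That is,
\[
\sqrt n\,\Pn[Kg_n(t)]\approx t^\top\sqrt n\,\Pn[Ks]+n\{Q_\tau(\theta_n(t))-Q_\tau(\theta_\tau)\}.
\]

(ii) Choose $a_n\in\mathcal F_n^d$ with $E|\lambda s-a_n|^2\to0$. The normal equations give $\Pn[(Z-\hat v)a_n]=0$, so
\begin{equation}\label{resid}
\sqrt n\,\Pn[\lambda(Z-\hat v)g_n]=\sqrt n\,\Pn[(Z-\hat v)f_n],\qquad f_n(t)=\lambda r_n(t)+t^\top(\lambda s-a_n).
\end{equation}
By \eqref{dct}, $E\|\nabla f_n\|_\mu^2\to0$. Let $\mathbf Z=(Z_i)_{i\leq n}$ and $\mathbf v=(v_0(V_i))_{i\leq n}$. The residual vector is $R\mathbf Z$, where $R$ is an orthogonal projection determined by $V_1,\ldots,V_n$ that annihilates the sample values of every function in $\mathcal F_n$. Hence
\[
E|R\mathbf v|^2\leq n\operatorname{dist}(v_0,\mathcal F_n)^2=O(1).
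\]
Given $V_1,\ldots,V_n$, the $Z_i$ are independent with mean vector $\mathbf v$. By Lemma A.1(b), the squared norm $\|\cdot\|_*^2$ of \eqref{resid} has conditional mean at most
\[
C(1+|R\mathbf v|)^2\,\Pn\|\nabla f_n\|_\mu^2=o_p(1).
\]
So \eqref{resid} is $\approx0$.

(iii) We have $M=E[s(Z-D)\dot\lambda^\top]=E[s(v_0-D)\dot\lambda^\top]$. Also $\Pn\|r_n\|_*=o_p(1)$, by Lemma A.1(a) and \eqref{dct}. The law of large numbers and Assumption 4.1 give
\[
\Pn[g_n(t)(v_0-D)\dot\lambda^\top]\sqrt n(\hat\gamma-\gamma_0)\approx t^\top M\sqrt n\,\Pn\psi .
\]

(iv) By Step 2, $\|\sqrt n\,\Pn[\rho g_n]\|_*\leq\sqrt n\,\Pn[A|\rho|]=o_p(1)$.

Combining these, with $S_n=\sqrt n\,\Pn J$,
\begin{equation}\label{quad}
L_n(t)\approx t^\top S_n+n\{Q_\tau(\theta_n(t))-Q_\tau(\theta_\tau)\}.
\end{equation}

\emph{Step 4: completing the square.} Put $\hat t=\sqrt n(\hat\theta_\tau-\theta_\tau)$ and $t^*=-H^{-1}S_n$. Both are $o_p(\sqrt n)$, the first by Theorem 1. With probability tending to one, both have length at most $\delta\sqrt n$, and then $L_n(\hat t)\leq L_n(t^*)$. At either point, \eqref{quad} and Taylor's formula give
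\[
L_n(t)=t^\top S_n+\tfrac12t^\top Ht+o_p\bigl((1+|t|)^2\bigr).
\]
Subtracting the two expansions yields
\[
\tfrac12(\hat t-t^*)^\top H(\hat t-t^*)\leq o_p(1)\,(1+|t^*|+|\hat t-t^*|)^2 .
\]
The matrix $H$ is positive definite, being a nonsingular Hessian at an interior minimum. Taking square roots, we get $|\hat t-t^*|=o_p(1+|S_n|)$. Finally, $EJ=0$ and $E|J|^2<\infty$, so $S_n\stackrel{d}{\to}\mathcal N(0,\Omega)$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Display \eqref{dct} does not use Assumption 5. Since $E[\bar Ks]=0$,
\[
L_n(t)-t^\top\tilde S_n-n\{Q_\tau(\theta_n(t))-Q_\tau(\theta_\tau)\}
=\sqrt n(\Pn-E)[\bar Kr_n(t)]+\sqrt n\,\Pn[(\tilde K-\bar K)r_n(t)].
\]
The first term on the right is $\approx0$ by Lemma A.1(c) and \eqref{dct}. For the second, use \eqref{smooth} and apply Lemma A.1(c) to the $2A$-Lipschitz function $|r_n|$. Uniformly over $|t|\leq\delta\sqrt n$, the term is bounded by
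\[
\Delta_n\sqrt n\,\Pn|r_n(t)|\leq\Delta_n\bigl\{Cn^{1/4}|t|^{3/2}+O_p(1)(1+|t|)^2\bigr\}=o_p(1)(1+|t|)^2 .
\]
Also $|\tilde S_n|/\sqrt n\leq|\Pn[\bar Ks]|+\Delta_n\Pn A=o_p(1)$. Step 4 therefore applies with $\tilde S_n$ in place of $S_n$ and gives the expansion. Either of the two conditions in the last assertion then forces $\tilde S_n=O_p(1)$, so they are equivalent.
\end{proof}

\subsection{A weighted gradient inequality}

\begin{lemma}
Let all functions of $t$ below be Lipschitz on $\mathbb R^d$ and vanish at $0$. There is a constant $C$, depending only on $d$, such that:
\begin{enumerate}
\item[(a)] $\|f\|_*\leq C\|\nabla f\|_\mu$.
\item[(b)] If $f_1,\ldots,f_n$ are fixed, $R$ is a fixed $n\times n$ orthogonal projection and $\xi$ has independent coordinates in $[-1,1]$, then
\[
E\Bigl\|\sum_i(R\xi)_if_i\Bigr\|_*^2\leq C(1+|R\,E\xi|)^2\sum_i\|\nabla f_i\|_\mu^2 .
\]
\item[(c)] If $f$ depends on the observation and has a square integrable Lipschitz constant, then $E\|\sqrt n(\Pn-E)f\|_*^2\leq C\,E\|\nabla f\|_\mu^2$.
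\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the classical argument for Morrey's inequality. By mollification we may take $f$ smooth. Fix $t\neq0$, let $U$ be the closed ball of radius $|t|$ around $0$, and let $y$ be uniform on $U$. For $x\in U$ and $0<u<1$, the point $x+u(y-x)$ is uniform on a ball of radius $u|t|$ inside $U$. Since $d/p=1/2$, H\"older's inequality gives
\[
|f(x)-Ef(y)|\leq2|t|\int_0^1E|\nabla f(x+u(y-x))|\,du\leq C|t|\int_0^1(u|t|)^{-1/2}du\;\|\nabla f\|_{L^p(U)}.
\]
Take $x=t$ and $x=0$, and note that $\|\nabla f\|_{L^p(U)}\leq(1+|t|)\|\nabla f\|_\mu$. This gives $|f(t)|\leq C|t|^{1/2}(1+|t|)\|\nabla f\|_\mu$.

(b) For $a\in\mathbb R^n$ we have $a^\top R\xi=(Ra)^\top(\xi-E\xi)+a^\top R\,E\xi$ and $|Ra|\leq|a|$. By Hoeffding's inequality, the first summand exceeds $u|a|$ in absolute value with probability at most $2\exp(-u^2/2)$. Hence
\[
E|a^\top R\xi|^p\leq C\sigma^p|a|^p,\qquad \sigma:=1+|R\,E\xi|.
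\]
Apply this at each $t$ to each partial derivative of $\Phi=\sum_i(R\xi)_if_i$, and integrate against $\mu$. Part (a), Jensen's inequality and the triangle inequality in $L^{p/2}(\mu)$ give
\[
E\|\Phi\|_*^2\leq C\bigl(E\|\nabla\Phi\|_\mu^p\bigr)^{2/p}
\leq C\sigma^2\Bigl\|\sum_i|\nabla f_i|^2\Bigr\|_{L^{p/2}(\mu)}
\leq C\sigma^2\sum_i\|\nabla f_i\|_\mu^2 .
\]

(c) Let $f_i$ correspond to observation $i$, and let $f_i'$ be independent copies. By Jensen's inequality the left side is at most $n^{-1}E\|\sum_i(f_i-f_i')\|_*^2$. This quantity is unchanged if the summands are multiplied by independent random signs. Apply (b) to the signs, conditionally on the functions, with $R$ the identity.
\end{proof}

\subsection{Verification of the counterexamples}

\begin{proof}[Proof of Proposition 1]
All variables are bounded, and the complier densities are continuous and positive at $0$. So \eqref{smooth} holds, and \eqref{excess} shows that $H$ exists and is nonsingular. Among Assumptions 1 to 4, only $\Delta_n=o_p(n^{-1/4})$ remains to be checked. Take $\mathcal V_1=\{D=0\}$. In (a) and (b) we have $1/4\leq k\leq3/4$, which gives Assumption 5.2. One coordinate of $s$ is almost surely a nonzero constant multiple of $D\sgn Y$. By Theorem 3, it suffices to check the rate of $\Delta_n$ and to show that
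\[
\Gamma_n:=\sqrt n\,\Pn[\tilde KD\sgn Y]
\]
diverges in probability.

\emph{Case (a).} Here $\Delta_n=2n^{-1/3}$ and $\Gamma_n=2n^{1/6}\Pn[D|Y|]+O_p(1)\stackrel{p}{\to}\infty$.

\emph{The series fit.} Let $\ell_j$ be the Legendre polynomials, orthonormal for $\langle\cdot,\cdot\rangle$. They satisfy $|\ell_j|\leq\sqrt{2j+1}$, so the vector $\ell=(\ell_j)_{j<\kappa}$ has $|\ell|\leq\kappa$. Let $k_\kappa$ be the projection of $k$ on its span. We show below that $\sup|k-k_\kappa|=o(n^{-1/4})$ in (b) and (c). In particular, $k_\kappa$ is uniformly bounded.

In the treated group, $\hat K$ is the least squares fit of $K$ on $\ell(Y)$. A variance calculation shows that the Gram matrix of this group differs from the identity by $O_p(\sqrt{\kappa^3/n})=o_p(1)$ in Frobenius norm. Likewise, the group average of the centered vector $\ell(Y)\{K-k_\kappa(Y)\}$ is $O_p(\sqrt{\kappa/n})$. The coefficient vector of $\hat K-k_\kappa$ therefore has length $O_p(\sqrt{\kappa/n})$, and
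\begin{equation}\label{fit}
\Pn[D(\hat K-k_\kappa)^2]=O_p(\kappa/n),\qquad
\Delta_n\leq O_p(\sqrt{\kappa^3/n})+\sup|k-k_\kappa|=o_p(n^{-1/4}).
\end{equation}

\emph{Case (b).} For even $i$ put $c_{ij}=\langle y^i\sgn y,\ell_j\rangle$. This is zero for even $j$ and equals $\int_0^1y^i\ell_j(y)\,dy$ for odd $j$. For odd $j$, the standard formula
\[
|c_{0j}|=\frac{\sqrt{2j+1}}{j+1}\,2^{1-j}\binom{j-1}{(j-1)/2}
\]
gives $|c_{0j}|\asymp1/j$. Multiply Legendre's equation $((1-y^2)\ell_j')'=-j(j+1)\ell_j$ by $y^i$ and integrate twice by parts on $[0,1]$. For even $i\geq2$ and odd $j$ this gives
\[
c_{ij}=\frac{i(i-1)}{i(i+1)-j(j+1)}\,c_{i-2,j}.
\]
For odd $j>8$, the ratio $c_{8j}/c_{0j}$ is thus a product of four negative factors and is of exact order $j^{-8}$. Hence $\sup|k-k_\kappa|=O(\kappa^{-15/2})=o(n^{-1/4})$. Since $\langle\sgn,k\rangle=0$,
\[
-\langle\sgn,k_\kappa\rangle=\tfrac14\sum_{j\geq\kappa}c_{0j}c_{8j}\asymp\kappa^{-9}.
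\]
With probability tending to one $\tilde K=\hat K$, so \eqref{fit} gives
\[
\Gamma_n=\sqrt n\,P(D=1)\langle\sgn,k_\kappa\rangle+O_p(\sqrt\kappa).
\]
As $\sqrt n\,\kappa^{-9}\asymp\kappa$, we obtain $\Gamma_n\stackrel{p}{\to}-\infty$.

\emph{Case (c).} The Legendre coefficients of the smooth function $k$ decay faster than any power of $j$. So $\sup|k-k_\kappa|=o(n^{-1/2})$, and Assumption 5.1 holds. For bounded $b$, repeat Step 3(ii) with the linear function $t_1b(V)$ in place of $g_n(t)$. This shows that
\begin{equation}\label{swap}
\sqrt n\,\Pn[(\hat K-K)b]=o_p(1).
\end{equation}
By \eqref{fit}, with probability tending to one, truncation occurs only from below and only where $D=1$ and $Y>0$. Writing $x^-=\max(-x,0)$, we then have
\[
\Gamma_n=\sqrt n\,\Pn[\hat KD\sgn Y]+\sqrt n\,\Pn[D\hat K^-].
\]
The first term is $O_p(1)$ by \eqref{swap}. Split $[1/2,1]$ into $N$ equal intervals $I_1,\ldots,I_N$. The second term is at least
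\[
\sum_{l=1}^N\bigl(\sqrt n\,\Pn[\hat KD\,1\{Y\in I_l\}]\bigr)^- .
\]
Given $D=1$ and any value $Y\geq1/2$, the weight $K$ is a fair random sign. By \eqref{swap} and the central limit theorem, the sum converges in distribution to
\[
\{P(D=1,\,Y\geq1/2)/N\}^{1/2}\sum_{l=1}^N\zeta_l^-,
\]
with $\zeta_l$ independent standard normal. This limit tends to infinity in probability as $N\to\infty$. Since $N$ is arbitrary, $\Gamma_n\stackrel{p}{\to}\infty$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Abadie et al.(2002)]{AAI} Abadie, A., J. Angrist and G. Imbens (2002). Instrumental variables estimates of the effect of subsidized training on the quantiles of trainee earnings. \emph{Econometrica} 70, 91--117.

\bibitem[Chen and Yen(2021)]{CY} Chen, L.-Y. and Y.-M. Yen (2021). Estimation of the local conditional tail average treatment effect. arXiv:2109.08793. Title and numbering follow the revised version.

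\bibitem[Dimitriadis and Bayer(2019)]{DB} Dimitriadis, T. and S. Bayer (2019). A joint quantile and expected shortfall regression framework. \emph{Electronic Journal of Statistics} 13, 1823--1871.

\bibitem[Fissler and Ziegel(2016)]{FZ} Fissler, T. and J. F. Ziegel (2016). Higher order elicitability and Osband's principle. \emph{Annals of Statistics} 44, 1680--1707.

\bibitem[Newey(1994)]{Newey94} Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62, 1349--1382.

\bibitem[Newey(1997)]{Newey97} Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. \emph{Journal of Econometrics} 79, 147--168.

\bibitem[Newey and McFadden(1994)]{NM} Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, Vol. 4, 2111--2245. Elsevier.

\bibitem[Patton et al.(2019)]{PZC} Patton, A. J., J. F. Ziegel and R. Chen (2019). Dynamic semiparametric models for expected shortfall (and value-at-risk). \emph{Journal of Econometrics} 211, 388--413.

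\bibitem[Pollard(1985)]{Pollard} Pollard, D. (1985). New ways to prove central limit theorems. \emph{Econometric Theory} 1, 295--313.

\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wei et al.(2023)]{WTH} Wei, B., K. M. Tan and X. He (2023). Estimation of complier expected shortfall treatment effects with a binary instrumental variable. arXiv:2303.12652.

\bibitem[Yoshida(2021)]{Yoshida} Yoshida, N. (2021). Simplified quasi-likelihood analysis for a locally asymptotically quadratic random field. arXiv:2102.12460.

\bibitem[Zinn(1977)]{Zinn} Zinn, J. (1977). A note on the central limit theorem in Banach spaces. \emph{Annals of Probability} 5, 283--286.
\end{thebibliography}
\end{document}
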